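\documentclass[reqno]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hd}{\mathcal{H}^{d}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\emph{#1:} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Exact recovery of edges in geodesic image matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Large deformation diffeomorphisms, discontinuous images, geodesic, momentum,
exact penalization, thin obstacle problem}
\subjclass{Primary: 58D05; Secondary: 35R35, 49K20, 68U10}

\begin{abstract}
Diffeomorphic image matching balances a deformation energy against a squared $L^2$ distance
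with weight $\sigma^{-2}$, and a perfect match is usually expected only in the limit
$\sigma\to0$. We prove that edges are matched exactly at positive $\sigma$. Consider a Sobolev
metric of any order $s>n/2+1$ and a target which is a deformation of the template, of any size,
up to a change of contrast and a small noise. If the edges have more than $2s-1$ derivatives,
every minimizer sends the edges of the template onto those of the noise-free target, outside a
neighborhood of width $O(\sigma^{1/(s-1)})$ of the corners, the junctions and the boundary.
For piecewise constant images with smooth edges, the minimizers for small $\sigma$ are precisely
the minimizing geodesics of the exact matching problem, and so depend neither on $\sigma$ nor on
the noise. The threshold $2s-1$ is sharp.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The question studied here comes from the derivation lemma of Vialard \cite{Via}. In the theory of
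\emph{large deformation diffeomorphisms} \cite{Tro,DGM,BMTY}, a template $I_0$ is compared with a
target $I_{targ}$ by minimizing
\begin{equation}\label{intro}
\frac12\dist\big(Id,(\phi,\eta)\big)^2
+\frac1{\sigma^2}\|\eta\circ I_0\circ\phi^{-1}-I_{targ}\|_{L^2}^2 ,
\end{equation}
where $\phi$ deforms the domain and $\eta$, introduced in \cite{Via}, changes the contrast. The
object one wants is the shortest geodesic from the template to the target, because its initial
momentum is the descriptor on which statistics are performed \cite{VMYT}. The functional
\eqref{intro} is a substitute for this boundary value problem. For smooth images the substitute is
always biased: a nontrivial minimizer never reaches the target (Remark \ref{biased}).

For discontinuous images the second term of \eqref{intro} is not differentiable, although it is a
squared Hilbert norm. Its one-sided derivative, and the resulting form of the momentum, were
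obtained by Glaun\`es, Trouv\'e and Younes for planar shapes \cite{GTY}, by Vialard for piecewise
Lipschitz images \cite{Via}, and by Vialard and Santambrogio for $BV$ images \cite{VS}. The momentum
has a singular part on the edges of the template. Its density is explicit except on the
\emph{contact set}, where the deformed edges lie on the edges of the target. There it is a
multiplier produced by a convexity argument. These works do not say how large the contact set is.
Later results give minimizing geodesics for Sobolev metrics \cite{BV} and the convergence of
minimizers when $\sigma$ and the noise tend to zero \cite{CO}. We know of no result which
determines the position of the deformed edges for a given $\sigma>0$.

We prove that the contact set is essentially the whole edge. Let the metric have order $s>n/2+1$,
and let $I_{targ}$ be a slightly noisy version of an image $I_*$ in the orbit of $I_0$. Denote by
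$\Gamma_0,\Gamma_*$ the edges of $I_0,I_*$, assumed of class $C^b$ with $b>2s-1$ away from corners
and junctions. Then every minimizer satisfies
$$\phi(\Gamma_0)=\Gamma_*$$
outside a $C\sigma^{1/(s-1)}$-neighborhood of the corners, the junctions and the boundary of the
domain (Theorem \ref{main} and Corollary \ref{cor}). We say that the edges \emph{lock}. The
deformation may be large, nothing is assumed about conjugate points or uniqueness, and local
minimizers of bounded energy lock as well. For piecewise constant images with smooth edges the bias
disappears altogether: below a threshold $\sigma_0>0$, the minimizers of \eqref{intro} are exactly
the shortest geodesics from the template to the noise-free target (Theorem \ref{exact}). When the
contrast is fixed, this holds for every noise of amplitude less than half the smallest gap between
gray levels. Neither this amplitude nor the exponent $2s-1$ can be improved.

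Exact recovery at a finite weight is known in convex problems with a non-squared fidelity term: see
Chan and Esedo\=glu \cite{CE} for total variation denoising, and Burger and Osher \cite{BO}, who
assume a source condition. There a dual certificate identifies the minimizer. The functional
\eqref{intro} is not convex, and we assume no source condition. We show instead that the gap between
the two edges approximately solves a two-phase obstacle problem for an operator of order $2s-1>3$.
For orders less than two such problems were studied by Allen, Lindgren and Petrosyan \cite{ALP}, and
obey a comparison principle; see \cite{DG} for related problems for the bi-Laplacian. In our case
there is no comparison principle, and the operator depends on the whole unknown geodesic. It is
elliptic because its symbol is a time average of positive symbols. The same positivity underlies the
Fredholm theory of exponential maps of Misio\l ek and Preston \cite{MP}; see also \cite{Bru,Hes} on
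the regularity of geodesics between two given diffeomorphisms.

\medskip
After fixing the framework, we state a local locking lemma on which everything rests. We then derive
the geodesic equations with a sign condition, and deduce the exact matching of edges, the exact
recovery of geodesics and the sharpness of the hypotheses. The lemma is proved in Section
\ref{proof}, with two auxiliary results placed in the appendix.

\section{Framework and notations}

Let $n\ge2$, let $M\subset\R^n$ be a bounded connected open set, and let $s>n/2+1$ be real. We set
$$d=n-1,\qquad N=2s-1>n+1 .$$
The edges will be of H\"older class $C^b$ for some $b>N$. Decreasing $b$, we may assume that
$$b=N+\gamma,\qquad a=N-\gamma,\qquad 0<\beta=2\gamma<\min(1,s-n/2-1),$$
and that $a,b$ are not integers. H\"older norms are taken on the whole space unless a domain is
indicated, and $|E|$ is the Lebesgue measure of $E$.

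\subsection{The space of discontinuous images}

Let $A\ge1$. An \emph{$A$-profile} is a function $h:\R^n\to\R$ which, in some linear orthonormal
coordinates, reads
$$h(z)=z_n-g(z'),\qquad |g(0)|\le A,\quad \|Dg\|_{C^{b-1}}\le A .$$
If $h$ is an $A$-profile, so is $-h$. A profile cuts a ball $B=B(x,\rho)$ into two \emph{sides}
$B^\pm=\{y\in B:\pm h((y-x)/\rho)>0\}$ and an \emph{interface} $B\setminus(B^+\cup B^-)$.

\begin{defi}\label{regular}
Let $Z$ be closed with $\partial M\subset Z\subset\overline M$, and let $\Gamma$ be a relatively
closed subset of $M\setminus Z$. A Borel function $I:M\to[-A,A]$ is an \textbf{$A$-regular image},
with edge $\Gamma$ and singular set $Z$, if the following holds.
\begin{itemize}
\item $I$ is $A$-Lipschitz on every ball contained in $M\setminus(Z\cup\Gamma)$.
\item For $x\in\Gamma$ and $0<\rho\le\min(1,\dist(x,Z))/A$, the set $\Gamma\cap B(x,\rho)$ is the
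interface of an $A$-profile, and $I$ is $A$-Lipschitz on each side.
\item The one-sided limits satisfy $j(I):=\inf_{\Gamma}|I^+-I^-|\ge1/A$.
\end{itemize}
\end{defi}

\begin{example}
Take a finite polyhedral partition, deformed by a $C^b$ diffeomorphism, and a function which is
Lipschitz on each cell with jumps bounded away from zero. It is $A$-regular for some $A$, and $Z$ is
the union of $\partial M$ and of the faces of codimension at least two. Regions with cusps, fading
edges or rough texture can be included in $Z$.
\end{example}

\subsection{The space of deformations}

We write $k(\D)$ for the Fourier multiplier with symbol $k$. Let $k$ be a smooth even function on
$\R^n$ with values in the real symmetric positive definite matrices. We assume that
\begin{equation}\label{symbol}
k=k_0+k_1,\qquad |D^lk_1(\omega)|\le C_l|\omega|^{-2s-1-l}\quad(|\omega|\ge1,\ l\ge0),
\end{equation}
where $k_0$ is smooth, even, real symmetric positive definite and homogeneous of degree $-2s$ on
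$\R^n\setminus\{0\}$. Let $L=k(\D)^{-1}$. The space $V$ is the closure of $C_c^\infty(M,\R^n)$ in
$H^s(\R^n,\R^n)$, with the norm $\|v\|_V^2=\langle Lv,v\rangle$. The standard example is
$L=(1-\alpha\Delta)^s$, and one may add Gaussian kernels to its inverse. We have
$V\hookrightarrow C^{1+\beta}$.

For the contrast, $S$ is a Hilbert space continuously embedded in $C^1_b(\R)$. The choice $S=\{0\}$
gives the usual matching problem.

The flows of $v\in L^2([0,1],V)$ and $w\in L^2([0,1],S)$ are denoted by $\phi_t$ and $\eta_t$, and
$\|v\|,\|w\|$ are the norms in these spaces. We refer to \cite{You} for their elementary properties.
They are bi-Lipschitz $C^1$ diffeomorphisms with constants controlled by $\|v\|$ and $\|w\|$. The map
$\eta_t$ is increasing, and $\phi_t$ is the identity outside $M$. For bounded Borel images we
consider
\begin{equation}\label{J}
\mathcal J(v,w)=\frac12\|v\|^2+\frac12\|w\|^2+\frac1{\sigma^2}\int_M|I_1-I_{targ}|^2dz,
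\qquad I_1=\eta_1\circ I_0\circ\phi_1^{-1}.
\end{equation}
Minimizers exist by the usual argument. Weak convergence of $(v,w)$ gives locally uniform
convergence of the flows and of their inverses, with uniform Lipschitz bounds. Approximating $I_0$
in $L^2$ by continuous functions, one deduces the convergence of $I_1$ in $L^2$.

\section{Locking lemma}

The lemma says that a minimizer cannot miss an edge narrowly. It does not use the quadratic form of
the attachment term, so we state it for
$$\mathcal F(v)=\frac12\|v\|^2+\frac1{\sigma^2}\int_MG(\phi_1^{-1}(z),z)\,dz,$$
where $G$ is a Borel function on $M\times M$. For \eqref{J} with $w$ fixed,
$G(x,z)=|\eta_1(I_0(x))-I_{targ}(z)|^2$.

Let $B=B(x_0,\rho)\subset M$ with $\rho\le1$. Let $h_0$ be an $A$-profile with $h_0(0)=0$, which cuts
$B$ into sides $B^\pm$ and an interface $\Sigma$. Our first hypothesis describes the template.
\begin{itemize}
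\item[(H1)] The field $v$ is a local minimizer of $\mathcal F$ in $L^2([0,1],V)$, and $\|v\|\le A$.
Moreover $|G|\le A$, and each $G(\cdot,z)$ is $A$-Lipschitz on $B^+$ and on $B^-$.
\end{itemize}
The edge of the target is described by a second $A$-profile $h_*$, through the \emph{gap function}
$$u(x)=h_*\Big(\frac{\phi_1(x)-\phi_1(x_0)}\rho\Big).$$
The second hypothesis says that each side of this edge prefers the corresponding side of $\Sigma$.
\begin{itemize}
\item[(H2)] For all $x^\pm\in B^\pm$ and all $x\in B$ with $u(x)\ne0$,
$$\operatorname{sign}(u(x))\,\big[G(x^-,\phi_1(x))-G(x^+,\phi_1(x))\big]\ge1/A .$$
\end{itemize}

\begin{lm}\label{lock}
For every $A\ge1$ there is $\delta>0$, depending only on $A$, $b$ and $V$, with the following
property. If (H1) and (H2) hold and
\begin{equation}\label{small}
\sigma^2\le\delta\rho^{2s-2},\qquad |B^+\cap\{u<0\}|+|B^-\cap\{u>0\}|\le\delta\rho^n,
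\end{equation}
then $u(x_0)=0$.
\end{lm}

\begin{rem}
No regularity of $G$ in $z$ is required, which is what allows for noise. The lemma applies equally
to vector-valued images and to other pointwise costs, such as the $L^1$ distance.
\end{rem}

\section{Minimizing the energy functional}

\subsection{Equations of geodesics}

We need a local form of the geodesic equations of \cite{GTY,Via,VS}, with a sign condition. The
convexity argument is the one used in those papers. Since our target is only measurable, an upper
bound on difference quotients takes the place of the derivation lemma. Let $\nu$ be the unit normal
of $\Sigma$ pointing into $B^+$.

\begin{prop}\label{momentum}
Assume (H1). Then $\|v_t\|_V\le A$ for a.e.\ $t$. There are $f\in L^\infty(B,\R^n)$ and
$p\in L^\infty(\Sigma)$, with $|f|,|p|\le C\sigma^{-2}$, such that for a.e.\ $t$ and all
$\zeta\in C_c^\infty(\phi_t(B),\R^n)$,
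\begin{equation}\label{EL}
\langle Lv_t,\zeta\rangle=\int_Bf\cdot(D\phi_t)^{-1}\zeta\circ\phi_t\,dx
+\int_\Sigma p\,\nu\cdot(D\phi_t)^{-1}\zeta\circ\phi_t\,d\Hd .
\end{equation}
If (H2) also holds, $p$ can be chosen so that
\begin{equation}\label{sign}
p\,u\le-c\,\sigma^{-2}|u|\quad\text{a.e.\ on }\Sigma .
\end{equation}
The constants $C,c>0$ depend only on $A$ and $V$.
\end{prop}

\begin{pf}
Reparametrize time by $t+\epsilon\theta(t)$, with $\theta\in C_c^\infty(0,1)$. This preserves $\phi_1$
and replaces $\|v\|^2$ by $\int\|v_t\|_V^2(1+\epsilon\theta')^{-1}dt$. Hence
$\int\|v_t\|_V^2\theta'\,dt=0$, and $\|v_t\|_V$ is constant.

Now let $\zeta_t(x)$ be a smooth field with compact support in
$\{(t,x):0<t<1,\ x\in\phi_t(B)\}$, and let $\phi^\epsilon$ be the flow of $v+\epsilon\zeta$,
$\epsilon>0$. By variation of constants, $\phi_1^\epsilon=\phi_1+\epsilon D\phi_1W+o(\epsilon)$
uniformly, where
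$$W=\int_0^1(D\phi_t)^{-1}\zeta_t\circ\phi_t\,dt .$$
Thus $\Psi_\epsilon=(\phi_1^\epsilon)^{-1}\circ\phi_1=Id-\epsilon W+o(\epsilon)$, and $\Psi_\epsilon$
is the identity outside a fixed compact subset of $B$. The attachment integral changes by
$\int_B\Delta_\epsilon\,dx$, where
$$\Delta_\epsilon(x)=\big[G(\Psi_\epsilon(x),\phi_1(x))-G(x,\phi_1(x))\big]\Jac\phi_1(x).$$
If $x$ and $\Psi_\epsilon(x)$ lie on the same side, then
$\Delta_\epsilon\le C\epsilon|W|+o(\epsilon)$. Up to a null set, the other points form the layers
$E_\epsilon^\pm=B^\pm\cap\Psi_\epsilon^{-1}(B^\mp)$. With $H=h_0((\cdot-x_0)/\rho)$ we have
$H\circ\Psi_\epsilon=H-\epsilon\nabla H\cdot W+o(\epsilon)$. By the coarea formula,
$\epsilon^{-1}\mathbf 1_{E^\pm_\epsilon}dx$ converges weakly to $(W\cdot\nu)_\pm\,d\Hd$ on $\Sigma$.

On $E_\epsilon^\pm$ we have $\Delta_\epsilon\le\alpha^\pm$ with $\alpha^\pm=C$. Under (H2) we may
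lower $\alpha^\pm$ to a constant $-c\in[-C,0)$ on the open set $\{\pm u<0\}$. In both cases
$\alpha^\pm$ is upper semicontinuous, so
\begin{align*}
\limsup_{\epsilon\to0^+}\frac1\epsilon\int_B\Delta_\epsilon
&\le C\int_B|W|+\int_\Sigma\big(\alpha^+(W\cdot\nu)_++\alpha^-(W\cdot\nu)_-\big)\\
&=\max_{(f',p')\in\mathcal C}\Big(\int_Bf'\cdot W+\int_\Sigma p'\,\nu\cdot W\Big).
\end{align*}
Here $\mathcal C=\{|f'|\le C,\ -\alpha^-\le p'\le\alpha^+\}$, a weak-$*$ compact convex set.
Minimality gives $\max_{\mathcal C}\Phi_\zeta\ge0$ for every $\zeta$, where
$$\Phi_\zeta(f',p')=\sigma^2\int_0^1\langle Lv_t,\zeta_t\rangle dt+\int_Bf'\cdot W
+\int_\Sigma p'\,\nu\cdot W .$$
Since $\Phi_\zeta$ is linear in $\zeta$, the compact convex image of $\mathcal C$ under any finite
family $(\Phi_{\zeta_1},\dots,\Phi_{\zeta_l})$ cannot be strictly separated from $0$, so it contains
$0$. By compactness, all the $\Phi_\zeta$ vanish at one point $(f',p')\in\mathcal C$. Put
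$(f,p)=-\sigma^{-2}(f',p')$. Testing with products of a function of $t$ and a field from a countable
dense family gives \eqref{EL}, and \eqref{sign} follows from the definition of $\mathcal C$.
\end{pf}

\subsection{Exact matching of the edges}

Let $I_0$ and $I_*$ be $A$-regular images, with edges $\Gamma_0,\Gamma_*$ and singular sets
$Z_0,Z_*$. The target is any Borel function such that
\begin{equation}\label{noise}
\sup_M|I_{targ}-I_*|\le\min\Big(A,\ \frac{j(I_*)}2-\frac1A\Big).
\end{equation}
We write $\mathcal J_*$ for the functional \eqref{J} with $I_*$ in place of $I_{targ}$.

\begin{theo}\label{main}
There is a constant $C$, depending only on $A,b,M,V,S$, with the following property. Let
$I_0,I_*,I_{targ}$ be as above and let $\sigma>0$. If $v$ is a local minimizer of
$\mathcal J(\cdot,w)$ and $\mathcal J_*(v,w)\le A$, then
\begin{equation}\label{conclusion}
\phi_1(\Gamma_0)\,\triangle\,\Gamma_*\ \subset\
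\big\{y:\ \dist\big(y,\phi_1(Z_0)\cup Z_*\big)\le C\sigma^{1/(s-1)}\big\}.
\end{equation}
\end{theo}

\begin{pf}
Let $\Lambda\ge1$ be a bi-Lipschitz constant for $\phi_1$ and $\eta_1$, depending only on $A,V,S$.
We choose successively a small $\epsilon$, a large $C_0$ and a large $C_1$. Define $\rho$ by
$\rho^{2s-2}=C_0\sigma^2$, and call $y\in M$ \emph{far} if
$\dist(y,\phi_1(Z_0)\cup Z_*)\ge C_1\rho$. We may assume that far points exist, and then
$\rho\le\operatorname{diam}(M)/C_1$. For $C_1$ large, we have $\rho\le1$ and Definition
\ref{regular} applies to all the balls below. Moreover $\eta_1\circ I_0$ and $I_*$ oscillate by at
most $\epsilon$ on each side of their edges in these balls.

Since $2s-2>n$, the set $E=\{|I_1-I_*|>\epsilon\}$ satisfies, for $C_0$ large,
\begin{equation}\label{bad}
|E|\le A\sigma^2\epsilon^{-2}\le\epsilon\rho^n .
\end{equation}

\smallskip
\emph{Step 1: if a far point $y$ lies on one of $\phi_1(\Gamma_0)$, $\Gamma_*$, the other one meets
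$B(y,\rho)$.} Each side of the edge through $y$ fills a fixed fraction of $B(y,\rho)$. By
\eqref{bad} we can pick a point outside $E$ on each side. The values of the first image at these two
points differ by at least $1/(A\Lambda)-2\epsilon$. If the other edge missed the ball, the other
image would be Lipschitz there, with oscillation at most $\epsilon$ for $C_1$ large. This would give
$1/(A\Lambda)\le5\epsilon$, which is false for small $\epsilon$.

\smallskip
\emph{Step 2: a far point $y=\phi_1(x_0)$ with $x_0\in\Gamma_0$ belongs to $\Gamma_*$.} Choose
$y_*\in\Gamma_*\cap B(y,\rho)$. Let $B=B(x_0,\rho)$ and $B_*=B(y_*,(\Lambda+1)\rho)$, so that
$\phi_1(B)\subset B_*$. These balls are cut by $\Gamma_0$ and $\Gamma_*$ into sides $B^\pm$ and
$B_*^\pm$. Put $c_0^\pm=\eta_1(I_0^\pm(x_0))$ and $c_*^\pm=I_*^\pm(y_*)$.

Both sets $\phi_1(B^\pm)$ have measure larger than $|E|$, so each $c_0^\pm$ is within $3\epsilon$ of
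$c_*^+$ or of $c_*^-$. Since $|c_0^+-c_0^-|>6\epsilon$, we can label the sides of $B_*$ so that
$|c_0^\pm-c_*^\pm|\le3\epsilon$. Let $h$ be the profile of $B_*$ with this labeling, and set
$$h_*(z)=(\Lambda+1)\,h\Big(\frac{y-y_*+\rho z}{(\Lambda+1)\rho}\Big).$$
This is an $A'$-profile, with $A'$ depending only on $A$. For $x\in B$, the corresponding gap
function has the sign $\pm$ exactly when $\phi_1(x)\in B_*^\pm$.

Let $z\in B_*^+$ and $x^\pm\in B^\pm$. By \eqref{noise},
$$|\eta_1(I_0(x^+))-I_{targ}(z)|\le\frac{j(I_*)}2-\frac1A+5\epsilon,\qquad
|\eta_1(I_0(x^-))-I_{targ}(z)|\ge\frac{j(I_*)}2+\frac1A-5\epsilon .$$
For $10\epsilon\le1/A$ the squares differ by at least $A^{-2}$. The case $z\in B_*^-$ is symmetric.
Hence (H1) and (H2) hold with a constant independent of $\epsilon,C_0,C_1$. Let $\delta$ be the
number given by Lemma \ref{lock} for this constant.

On $\phi_1(B^\pm)\cap B_*^\mp$ we have $|I_1-I_*|\ge1/A-5\epsilon>\epsilon$. By \eqref{bad}, the
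measure in \eqref{small} is at most $\Lambda^n\epsilon\rho^n$. So \eqref{small} holds if
$\Lambda^n\epsilon\le\delta$ and $C_0\ge1/\delta$. The lemma gives $u(x_0)=0$, that is,
$y\in\Gamma_*$.

\smallskip
\emph{Step 3: the reverse inclusion.} Let $y\in\Gamma_*$ be at distance at least $2C_1\rho$ from
$\phi_1(Z_0)\cup Z_*$. All points of $B'=B(y,(A+2)\rho)$ are far, so
$\phi_1(\Gamma_0)\cap B'\subset\Gamma_*$. In $B'$ the edge $\Gamma_*$ is a graph. Let $\Gamma'$ be
its part over the open disc of radius $\rho$ centered at the projection of $y$. It is connected and
contains $\Gamma_*\cap B(y,\rho)$. The set $\phi_1(\Gamma_0)\cap\Gamma'$ is closed in $\Gamma'$, and
it is nonempty by Step 1. It is also open in $\Gamma'$, because a $C^1$ hypersurface contained in
another one is open in it. Therefore it contains $y$.
\end{pf}

We say that $I_*$ is \emph{in the orbit} of $I_0$ if $I_*=\eta_*\circ I_0\circ\phi_*^{-1}$, where
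$(\phi_*,\eta_*)$ is the time one flow of some $(v_*,w_*)\in L^2([0,1],V\times S)$. In this case the
energy bound is automatic.

\begin{corr}\label{cor}
Let $I_0,I_*$ be $A$-regular, with $I_*$ in the orbit of $I_0$. Assume \eqref{noise} and
$\|I_{targ}-I_*\|_{L^2}\le A\sigma$. Then every minimizer of $\mathcal J$ satisfies
\eqref{conclusion}, with $C$ independent of $\sigma$ and $I_{targ}$.

If moreover $Z_0=Z_*=\partial M$ and the edges are compact, there is $\sigma_0>0$, independent of
$I_{targ}$, such that $\phi_1(\Gamma_0)=\Gamma_*$ for every minimizer whenever $\sigma\le\sigma_0$.
\end{corr}

\begin{pf}
We have $\mathcal J(v,w)\le\mathcal J(v_*,w_*)\le\frac12\|v_*\|^2+\frac12\|w_*\|^2+A^2$ and
$\mathcal J_*\le2\mathcal J+2A^2$. Theorem \ref{main} applies with a larger $A$. The maps $\phi_1$
are uniformly bi-Lipschitz and fix $\partial M$. In the second statement,
$\phi_1(\Gamma_0)\cup\Gamma_*$ therefore stays at a fixed positive distance from $\partial M$.
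\end{pf}

\section{Exact recovery of geodesics}

\subsection{Piecewise constant images}

Suppose that $I_0$ is locally constant outside a nonempty compact $C^b$ hypersurface
$\Gamma_0\subset M$ without boundary, and jumps across it. Let
$I_*=\eta_*\circ I_0\circ\phi_*^{-1}$ be in its orbit, and suppose that $\Gamma_*=\phi_*(\Gamma_0)$
is also of class $C^b$. No additional smoothness of $\phi_*$ is needed. The set $M\setminus\Gamma_*$
has finitely many components. Let $\mathsf g>0$ be the smallest difference between two distinct
values of $I_*$ on them.

The exact matching problem is
\begin{equation}\label{bvp}
\text{minimize }\|v\|^2\quad\text{subject to}\quad
I_0\circ\phi_1^{-1}=I_0\circ\phi_*^{-1}\ \text{ a.e.}
\end{equation}
Its solutions are the shortest geodesics which carry each region of the template onto the
corresponding region of $I_*$.

\begin{theo}\label{exact}
There are $\epsilon,\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all targets with
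$\sup|I_{targ}-I_*|\le\epsilon$,
$$\{v:\ (v,w)\text{ minimizes }\mathcal J\text{ for some }w\}
=\{v:\ v\text{ solves \eqref{bvp}}\}.$$
If $S=\{0\}$, any $\epsilon<\mathsf g/2$ is admissible, with $\sigma_0$ depending on $\epsilon$.
\end{theo}

Here the noise does not have to decrease with $\sigma$.

\begin{pf}
Let $(v,w)$ be a minimizer. Put $I'=\eta_1\circ I_0\circ\phi_*^{-1}$, and let $\mathsf g'$ be the
smallest gap between its values. We first show that, off $\Gamma_*$,
\begin{equation}\label{levels}
|I'-I_*|\le\mathsf g/8,\qquad |I_{targ}-I'|\le\mathsf g'/2-c,
\end{equation}
with $c>0$ independent of $\sigma$ and $I_{targ}$. If $S=\{0\}$, then $I'=I_*$ and we take
$c=\mathsf g/2-\epsilon$. In general, comparison with $(v_*,w_*)$ gives
$\|I_1-I_*\|_{L^2}\le C\sigma+2\epsilon|M|^{1/2}$. For small $\sigma$ and $\epsilon$, each value of
$I_*$ is therefore within $\mathsf g/8$ of a value of $I_1$. These two images have the same number
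of values, and $\eta_1,\eta_*$ are increasing, so $|I'-I_*|\le\mathsf g/8$. Then
$\mathsf g'\ge3\mathsf g/4$, and \eqref{levels} holds with $c=\mathsf g/8$ if
$\epsilon\le\mathsf g/8$.

At almost every point where $I_1\ne I'$, we deduce
$$|I_1-I_{targ}|^2-|I'-I_{targ}|^2\ge(\mathsf g'/2+c)^2-(\mathsf g'/2-c)^2=2c\,\mathsf g' .$$
The inequality $\mathcal J(v,w)\le\mathcal J(v_*,w)$ now gives
\begin{equation}\label{mismatch}
\frac12\|v\|^2+\frac{2c\,\mathsf g'}{\sigma^2}\,|\{I_1\ne I'\}|\le\frac12\|v_*\|^2 .
\end{equation}
Apply Theorem \ref{main} to the template $\eta_1\circ I_0$, the noise-free target $I'$ and the pair
$(v,0)$, with singular sets $\partial M$. Values on the edges are immaterial, and by \eqref{levels}
and \eqref{mismatch} the hypotheses hold with $A$ independent of $\sigma$ and $I_{targ}$. As in
Corollary \ref{cor}, we get $\phi_1(\Gamma_0)=\Gamma_*$ for small $\sigma$.

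Up to a null set, $\{I_1\ne I'\}$ is then a union of components of $M\setminus\Gamma_*$. By
\eqref{mismatch} this union is empty for small $\sigma$, so $v$ satisfies the constraint in
\eqref{bvp}. On the fields which satisfy this constraint, $\mathcal J(\cdot,w)$ equals
$\frac12\|\cdot\|^2$ plus a constant. Hence $v$ solves \eqref{bvp}, and $(v',w)$ minimizes
$\mathcal J$ for every other solution $v'$.
\end{pf}

\subsection{On the sharpness of the hypotheses}

The amplitude $\mathsf g/2$ cannot be reached. Indeed, the average of two different binary images
in the same orbit is within $\mathsf g/2$ of both. The smoothness threshold is also optimal.

\begin{prop}\label{sharp}
Let $s<b'<2s-1$, with $b'$ not an integer. There are a binary image $I_0$ with a compact $C^\infty$
edge, and an image $I_*$ in its orbit with a $C^{b'}$ edge, such that for $I_{targ}=I_*$ and every
$\sigma>0$, no local minimizer of $\mathcal J$ satisfies $\phi_1(\Gamma_0)=\Gamma_*$.
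\end{prop}

\begin{pf}
Assume that $0\in M$. Let $I_0$ be the indicator function of a smooth domain, relatively compact in
$M$, whose boundary coincides with $\{x_n=0\}$ near $0$. Let $\theta\in C_c^\infty(M)$ be equal to
$1$ near $0$. The field $\theta(x)|x'|^{b'}e_n$ is $C^{b'}$ with compact support, so it belongs to
$V$. Its time one flow sends $\Gamma_0$ to a $C^{b'}$ hypersurface $\Gamma_*$, which near $0$ is the
graph of $|x'|^{b'}$.

Take $\gamma$ so small that $a>b'$. Then $\Gamma_*$ is not of class $C^a$. On the other hand, a local
minimizer satisfies (H1) around every point of $\Gamma_0$, for some $A$ and $\rho$. By Lemma
\ref{reg} below, $\phi_1(\Gamma_0)$ is of class $C^a$.
\end{pf}

\begin{rem}\label{biased}
Jumps are necessary. Suppose that $I_0$ is Lipschitz and that a local minimizer satisfies
$I_1=I_{targ}$. Replacing $v$ by $(1-\epsilon)v$ changes $\mathcal J$ by
$-\epsilon\|v\|^2+O(\epsilon^2)$, so $v=0$.
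\end{rem}

\section{Conclusion}

The overlap of edges, which is the delicate case in the derivation lemma of \cite{Via}, is the
configuration that minimizers select. For segmented images with smooth edges, minimizing
\eqref{intro} at one sufficiently small $\sigma$ yields the exact geodesics, and hence their initial
momenta, with no error due to the penalization or to bounded noise.

Several points are not settled here. The threshold $\sigma_0$ comes from a compactness argument and
is not explicit. We do not claim that the width $\sigma^{1/(s-1)}$ near corners is optimal. Purely
Gaussian kernels, and targets far from the orbit of the template, are outside the scope of the
theorems.

\section{Proof of the lemma}\label{proof}

We first show that, at small scales, the gap $u$ is obtained from the density $p$ by applying a
Fourier multiplier of order $-N$. A blow-up then brings this relation into conflict with
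\eqref{sign}. The positive constants $C,c,r_1,r_2,r_3$ depend only on $A,b,V$. Statements about
$v_t$ hold for a.e.\ $t$, and $B_r$ is the ball of radius $r$ centered at $0$.

On $\R^n$ or $\R^d$, let $\chi$ be smooth, radial and radially nonincreasing, equal to $1$ on $B_1$
and to $0$ outside $B_2$. Put $\psi_0=\chi-\chi(2\,\cdot)\ge0$. For dyadic $\tau_1<\tau_2$,
\begin{equation}\label{LP}
\chi(\tau_1\D)-\chi(\tau_2\D)=\sum_{\tau_1\le\tau<\tau_2}\psi_0(\tau\D),
\end{equation}
where $\tau$ runs over the powers of $2$. We use the classical fact that the bounds
$\|\chi(\D)F\|_\infty\le1$ and $\|\psi_0(\tau\D)F\|_\infty\le\tau^{l}$ for $\tau\le1$ control the
$C^{l'}$ norm of $F$ for $0<l'<l$. Let $\mathcal A$ be the space of smooth functions on $\R^d$
supported in $\{1/2\le|\xi|\le2\}$. For $\psi\in\mathcal A$, the operator $\psi(r\D)$ is the
convolution with a Schwartz function all of whose moments vanish.

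\subsection{Reduction to the unit scale}

Assume (H1). With $x_t=\phi_t(x_0)$, set
$$\tilde\phi_t(z)=\frac{\phi_t(x_0+\rho z)-x_t}\rho,\qquad
\tilde v_t(z)=\frac{v_t(x_t+\rho z)-v_t(x_t)}\rho,\qquad
m_t=\rho^{2s-1}(Lv_t)(x_t+\rho\,\cdot),$$
and
$$\lambda=\max(1,\sigma^{-2}\rho^{2s-2}).$$
Then $\tilde\phi$ is the flow of $\tilde v$, and $\|m_t\|_{H^{-s}}\le C\rho^{s-1-n/2}\le C$.
\emph{From now on we drop the tildes.} By Proposition \ref{momentum} and Gronwall's lemma,
\begin{equation}\label{low}
v_t(0)=\phi_t(0)=0,\qquad
\|Dv_t\|_{C^\beta}+\|(D\phi_t)^{\pm1}\|_{C^\beta}+\|m_t\|_{H^{-s}}\le C .
\end{equation}
Up to an additive constant, $v_t=\rho^{-2s}k(\D/\rho)m_t$. Hence
\begin{equation}\label{split}
v_t=\chi(\D)v_t+(K_0+K_1)*m_t,\qquad \widehat{K_0}=(1-\chi)k_0,\quad
\widehat{K_1}=(1-\chi)\rho^{-2s}k_1(\cdot/\rho).
\end{equation}
By \eqref{symbol}, $\widehat{K_0}$ and $\widehat{K_1}$ are symbols of orders $-N-1$ and $-N-2$,
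uniformly in $\rho\le1$.

Let $X(y)=(y,g(y))$, $y\in\R^d$, be the graph parametrization of $\{h_0=0\}$ in the coordinates of
the profile. Thus $X(0)=0$ and $\nu\,d\Hd=\nabla h_0(X(y))\,dy$. Define
$$q_t=\phi_t\circ X,\qquad \pi_t=\big((D\phi_t)^{-\top}\nabla h_0\big)\circ X .$$
The maps $q_t$ are uniformly bi-Lipschitz onto their images, and $Dq_t,\pi_t$ are bounded in
$C^\beta$. Choose $r_1$ such that $B_{2r_1}\subset\phi_t(B_1)$ for all $t$. After rescaling,
\eqref{EL} gives
\begin{equation}\label{mom}
m_t=f_t+\mu_t\ \text{ in }B_{2r_1},\qquad
\mu_t=\int_{\R^d}p(y)\pi_t(y)\,\delta_{q_t(y)}\,dy,\qquad |f_t|,|p|\le C\lambda .
\end{equation}
Here $f_t$ is supported in $\phi_t(\overline{B_1})$. The new $p$ is $\rho^{2s-2}$ times the old one,
read in the parameter $y$ and extended by zero. It does not depend on $t$.

\begin{lm}\label{reg}
Under (H1),
\begin{equation}\label{high}
\|K_0*\mu_t\|_{C^a}+\|v_t-K_0*\mu_t\|_{C^b(B_{r_1})}\le C\lambda .
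\end{equation}
Moreover there are maps $\bar v_t$ on $\R^n$ and $\bar q_t$ on $\R^d$, equal to $v_t$ on $B_{r_1/2}$
and to $q_t$ on a ball $B_{r_2}$, such that
$$\|D\bar v_t\|_{C^\beta}+\|D\bar q_t\|_{C^\beta}\le C,\qquad
\|D\bar v_t\|_{C^{a-1}}+\|D\bar q_t\|_{C^{a-1}}\le C\lambda .$$
The statements on $\bar q_t$ hold for every $t\in[0,1]$.
\end{lm}

\begin{pf}
We have $|\mu_t|(B(x,r))\le C\lambda r^{n-1}$ for all $x$ and $r$. For $\tau\le1$, the kernel
$\psi_0(\tau\D)K_i$ is bounded by $C\tau^{N+1+i-n}(1+|x|/\tau)^{-n-1}$. Therefore
$$\|\psi_0(\tau\D)K_i*\mu_t\|_\infty\le C\lambda\tau^{N+i},\qquad
\|\psi_0(\tau\D)K_i*f_t\|_\infty\le C\lambda\tau^{N+1},$$
and the low frequencies are bounded by $C\lambda$. So $K_0*\mu_t$ is $O(\lambda)$ in $C^a$, while
$K_1*\mu_t$ and $K_i*f_t$ are $O(\lambda)$ in $C^b$.

The distribution $m_t-f_t-\mu_t$ is $O(\lambda)$ in $H^{-s}$ and vanishes in $B_{2r_1}$. Away from
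the origin the kernels $K_i$ satisfy uniform Schwartz estimates, so its contribution to
\eqref{split} is $O(\lambda)$ in $C^b(B_{r_1})$. The term $\chi(\D)v_t$ is bounded in this space by
\eqref{low}. This proves \eqref{high}.

Let $\bar v_t$ be the product of $v_t$ by a fixed cutoff supported in $B_{r_1}$ and equal to $1$ on
$B_{r_1/2}$. Let $\bar q_t$ solve $\partial_t\bar q_t=\bar v_t\circ\bar q_t$ with $\bar q_0=X$. It
coincides with $q_t$ on a fixed ball around $0$. For nonintegral $l>1$, the composition inequality
\cite[Theorem A.8]{Hor}, applied on unit balls, reads
$$\|F\circ q\|_{C^l}\le C\big(\|F\|_{C^l}+\|F\|_{C^1}\|Dq\|_{C^{l-1}}\big),$$
where $C$ depends only on $l$, the dimensions and $\|Dq\|_\infty$. We use it with $l=1+\beta$ and
$l=a$. Since $\|\bar v_t\|_{C^1}\le C$, Gronwall's lemma gives the two bounds on $\bar q_t$, first
for mollified fields and then in the limit.
\end{pf}

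\subsection{The equation of the gap}

Let $T:\R^d\to\R^n$ be linear and injective. For $\xi\in\R^d\setminus\{0\}$, put
$$\kappa_T(\xi)=\frac1{2\pi\sqrt{\det T^\top T}}\int_{\{T^\top\omega=\xi\}}k_0(\omega)\,
d\mathcal H^1(\omega).$$
This matrix is real symmetric positive definite, even and homogeneous of degree $-N$ in $\xi$, and
smooth in $(T,\xi)$. We now read the gap in the parameter $y$, and define
$$u=h_*\circ q_1,\qquad
\pi_t^*=\big((D\phi_t)^{-\top}\nabla(h_*\circ\phi_1)\big)\circ X,\qquad
\Theta_y(\xi)=\int_0^1\pi_t^*(y)\cdot\kappa_{Dq_t(y)}(\xi)\,\pi_t(y)\,dt .$$
Thus $\pi_t$ is the conormal of the template transported forward in time, and $\pi_t^*$ is the
conormal of the target transported backward.

\begin{prop}\label{key}
Assume (H1) and let $h_*$ be an $A$-profile. For $|y|\le r_3$, $0<r\le r_3$ and $\psi\in\mathcal A$,
$$\big|r^{-N}\psi(r\D)u(y)-(\psi\Theta_y)(r\D)p(y)\big|\le C_\psi\lambda r^\gamma ,$$
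where $C_\psi$ is bounded on bounded subsets of $\mathcal A$.
\end{prop}

It is essential that the error is linear in $\lambda$.

\begin{pf}
For functions of $z\in\R^d$, write $F_1\equiv F_2$ if there is a polynomial $\Pi$ of degree less than
$b$ such that $|F_1-F_2-\Pi|\le C\lambda|z|^b$ on $\R^d$. This implies
\begin{equation}\label{kill}
|\psi(r\D)(F_1-F_2)(0)|\le C_\psi\lambda r^{N+\gamma}.
\end{equation}
If $|F_1-F_2|\le C\lambda(1+|z|)$, it is enough to check the inequality on a ball of fixed radius,
since the coefficients of $\Pi$ are then $O(\lambda)$. This will be the case below. Taking $r_3$
small, we may therefore use \eqref{high} and replace $v_t,q_t$ by $\bar v_t,\bar q_t$.

\smallskip
\emph{Step 1: linearization of the flow.} Fix $y$, and set $T_t=Dq_t(y)$ and
$Q_t(z)=q_t(y+z)-q_t(y)$. Let
$$R_t(x)=v_t(q_t(y)+x)-v_t(q_t(y))-Dv_t(q_t(y))\,x,$$
and let $R_*$ be the analogous remainder of $h_*$ at $q_1(y)$. At the point $y$ we have
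$\partial_t\pi_t^*=-Dv_t(q_t(y))^\top\pi_t^*$ and $\pi_1^*=\nabla h_*(q_1(y))$. Hence
$\partial_t(\pi_t^*\cdot Q_t)=\pi_t^*\cdot R_t(Q_t)$, and
$$u(y+z)=u(y)+\pi_0^*(y)\cdot Q_0(z)+R_*(Q_1(z))+\int_0^1\pi_t^*(y)\cdot R_t(Q_t(z))\,dt .$$
Since $X$ is $C^b$, we have $Q_0\equiv0$. Lemma \ref{taylor} of the appendix, Lemma \ref{reg} and
the $C^b$ regularity of $h_*$ give
\begin{gather*}
R_*(Q_1(z))\equiv R_*(T_1z)\equiv0,\\
R_t(Q_t(z))\equiv R_t(T_tz)\equiv v_t(q_t(y)+T_tz)\equiv(K_0*\mu_t)(q_t(y)+T_tz)=:F_t(z).
\end{gather*}
By \eqref{kill},
\begin{equation}\label{step1}
\psi(r\D)u(y)=\int_0^1\pi_t^*(y)\cdot\psi(r\D)F_t(0)\,dt+O(\lambda r^{N+\gamma}).
\end{equation}

\smallskip
\emph{Step 2: flattening of the momentum.} Fix $t$, write $T=T_t$, and define $H$ on $\R^n$ by
$\widehat H(\omega)=\psi(T^\top\omega)k_0(\omega)$. This symbol vanishes near $0$, and all its
derivatives are $O(|\omega|^{-2s})$. Since $2s>n+1$, the functions $H$ and $DH$ are continuous and
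decay faster than any power. Distinguishing the cases $|Y-Y'|\le1$ and $|Y-Y'|>1$, we get
\begin{equation}\label{decay}
|H(Y)-H(Y')|\le C_\psi|Y-Y'|\big(1+\min(|Y|,|Y'|)\big)^{-n-2}.
\end{equation}
By the coarea formula, the Fourier transform of $z\mapsto H(Tz)$ on $\R^d$ is $\psi\kappa_T$.

If $r_3$ is small, $\chi(\omega)$ vanishes on the support of $\psi(rT^\top\omega)$. Thus, for
$Y\in\R^n$,
$$\psi(r\D)\big[K_0(Y+T\,\cdot)\big](0)
=\frac1{(2\pi)^n}\int e^{iY\cdot\omega}\psi(rT^\top\omega)k_0(\omega)\,d\omega=r^{2s-n}H(Y/r).$$
We integrate against $\mu_t$. As $2s-n+d=N$,
$$\psi(r\D)F_t(0)=r^N\int_{\R^d}H\big(-Q_t(rz)/r\big)\,\pi_t(y+rz)\,p(y+rz)\,dz .$$
Both $Q_t(rz)/r$ and $Tz$ have norm at least $c|z|$, and they differ by at most
$Cr^\beta|z|^{1+\beta}$. Also $|\pi_t(y+rz)-\pi_t(y)|\le Cr^\beta|z|^\beta$. By \eqref{decay} and the
decay of $H$, the last integral equals
$$\int H(-Tz)\,\pi_t(y)\,p(y+rz)\,dz+O(\lambda r^\beta)
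=\big[(\psi\kappa_T)(r\D)p\big](y)\,\pi_t(y)+O(\lambda r^\beta).$$
Inserting this in \eqref{step1} gives the result.
\end{pf}

\subsection{The blow-up}

\begin{pf}[Proof of Lemma \ref{lock}]
Suppose that the lemma fails for some $A$. We obtain a sequence of rescaled configurations, indexed
by $j$, such that $\lambda_j=\sigma_j^{-2}\rho_j^{2s-2}\to\infty$, $u_j(0)\ne0$, and
\begin{equation}\label{agree}
\big|\{x\in B_1:\ h_{0,j}(x)\,h_{*,j}(\phi_{j,1}(x))<0\}\big|\to0 .
\end{equation}
By \eqref{sign}, $p_ju_j\le-c\lambda_j|u_j|$ on a fixed neighborhood of $0$. We pass to subsequences
freely.

\smallskip
\emph{Step 1: the limit symbol is positive.} By \eqref{low} and Ascoli's theorem, the profiles, the
maps $X_j$ and the flows converge in $C^1_{loc}$, uniformly in $t$. Denote the limits by
$h_0,h_*,X,\phi_t$. By \eqref{agree}, $h_0\cdot(h_*\circ\phi_1)\ge0$ in $B_1$. Both factors have
nonvanishing gradients, and $h_0(0)=0$. Hence $h_*\circ\phi_1$ vanishes on $\{h_0=0\}\cap B_1$, and
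its gradient at $0$ is $c_*\nabla h_0(0)$ with $c_*>0$. In the limit we thus have
$\pi_t^*(0)=c_*\pi_t(0)$. For every sequence $y_j'\to0$ it follows that
\begin{equation}\label{positive}
\Theta_{j,y_j'}\longrightarrow\Theta:=c_*\int_0^1\pi_t(0)\cdot\kappa_{Dq_t(0)}\,\pi_t(0)\,dt>0
\qquad\text{in }C^\infty_{loc}(\R^d\setminus\{0\}).
\end{equation}

\smallskip
\emph{Step 2: the density has no macroscopic part.} Let $p_\infty$ be the weak-$*$ limit of
$p_j/\lambda_j$. Fix a time $t$ for which \eqref{low} and \eqref{mom} hold for all $j$. Since
$m_{j,t}/\lambda_j\to0$ in $H^{-s}$, the limits of $f_{j,t}/\lambda_j$ and $\mu_{j,t}/\lambda_j$ have
sum zero in $B_{2r_1}$. The first is a bounded function. The second is the singular measure
$\int p_\infty\pi_t\,\delta_{q_t}\,dy$. So both vanish in $B_{2r_1}$, and
\begin{equation}\label{macro}
p_\infty=0\quad\text{near }0 .
\end{equation}

\smallskip
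\emph{Step 3: choice of a point and a scale.} Let $\omega_j=(|u_j|/\lambda_j)^{1/N}$. Since
$|u_j(y)|\le C(1+|y|)$, the function $\omega_j(y)-|y|^2$ attains its maximum on $\R^d$ at some
$y_j$. Put $\epsilon_j=\omega_j(y_j)$. As $\omega_j(0)>0$,
$$|y_j|^2<\epsilon_j\le C\lambda_j^{-1/N}(1+|y_j|)^{1/N},$$
so $y_j\to0$ and $0<\epsilon_j\to0$. Maximality gives
$$\omega_j(y_j+z)\le\epsilon_j+|y_j+z|^2-|y_j|^2\le2\epsilon_j+2|z|^2 .$$
Define
$$U_j(z)=\frac{u_j(y_j+\epsilon_jz)}{\lambda_j\epsilon_j^N},\qquad
P_j(z)=\frac{p_j(y_j+\epsilon_jz)}{\lambda_j}.$$
Then
\begin{equation}\label{growth}
|U_j(0)|=1,\qquad |U_j(z)|\le2^N(1+\epsilon_j|z|^2)^N,\qquad |P_j|\le C .
\end{equation}
For $z$ in a compact set, $j$ large and $\tau\epsilon_j\le r_3$, Proposition \ref{key} reads
\begin{equation}\label{keyj}
\big|\tau^{-N}\psi(\tau\D)U_j(z)-(\psi\,\Theta_{j,y_j+\epsilon_jz})(\tau\D)P_j(z)\big|
\le C_\psi(\tau\epsilon_j)^\gamma .
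\end{equation}

\smallskip
\emph{Step 4: passage to the limit.} Take $\psi=\psi_0$ in \eqref{keyj} and sum with \eqref{LP}. On
each compact set, for $j$ large and all dyadic $\tau\le1$, we get
$|U_j-\chi(\tau\D)U_j|\le C\tau^N$. For fixed $\tau$, the functions $\chi(\tau\D)U_j$ are locally
bounded in $C^1$ by \eqref{growth}. Hence a subsequence of $U_j$ converges locally uniformly to a
continuous function $U$. Let $P$ be the weak-$*$ limit of $P_j$. We have
\begin{equation}\label{limit1}
|U(0)|=1,\qquad |U|\le2^N,\qquad PU\le-c|U|\ \text{ a.e.}
\end{equation}
By \eqref{positive}, \eqref{growth} and dominated convergence, \eqref{keyj} becomes
\begin{equation}\label{limit2}
\tau^{-N}\psi(\tau\D)U=(\psi\Theta)(\tau\D)P\qquad(\tau>0,\ \psi\in\mathcal A).
\end{equation}

\smallskip
\emph{Step 5: the zero frequency.} The relation \eqref{limit2} determines $P$ only up to a constant,
which we must exclude. Fix $z$, and use \eqref{keyj} with
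$\psi=\psi_0/\Theta_{j,y_j+\epsilon_jz}$. By \eqref{positive}, for $j$ large these functions lie in a
bounded subset of $\mathcal A$ and converge to $\psi_0/\Theta$, which does not depend on $z$. By
\eqref{growth}, $|\psi(\tau\D)U_j(z)|\le C(1+\epsilon_j\tau^2)^N$ as soon as $\epsilon_j|z|^2\le1$.
Therefore, for $j$ large,
$$|\psi_0(\tau\D)P_j(z)|\le C\big(\tau^{-N}+(\tau\epsilon_j)^N+(\tau\epsilon_j)^\gamma\big)
\qquad(\tau\epsilon_j\le r_3).$$
Only finitely many derivatives of $\psi$ enter these estimates, so $C$ is independent of $z$.

Fix a dyadic $\tau_1$ and a small $\ell>0$. Choose $\ell_j\in[\ell/2,\ell]$ such that
$\ell_j/\epsilon_j$ is dyadic, and sum over $\tau_1\le\tau<\ell_j/\epsilon_j$. This gives
$$|\chi(\tau_1\D)P_j(z)|\le C(\tau_1^{-N}+\ell^\gamma)
+\lambda_j^{-1}\big|\chi(\ell_j\D)p_j(y_j+\epsilon_jz)\big| .$$
Every limit point of the last term has the form $|\chi(\ell'\D)p_\infty(0)|$ with
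$\ell'\in[\ell/2,\ell]$. By \eqref{macro} it is $O(\ell)$. Letting $j\to\infty$ and then $\ell\to0$,
we obtain
\begin{equation}\label{limit3}
\|\chi(\tau_1\D)P\|_\infty\le C\tau_1^{-N}.
\end{equation}
By \eqref{limit1}, \eqref{limit2} and \eqref{limit3}, Lemma \ref{liouville} of the appendix applies
and gives $U=0$. This contradicts $|U(0)|=1$.
\end{pf}

\section{Appendix}

\subsection{A Taylor expansion for compositions}

The next lemma is an elementary pointwise counterpart of the paralinearization and paracomposition
formulas of Bony \cite{Bon} and Alinhac \cite{Ali}. Recall that $a>2$ and $b=a+\beta$.

\begin{lm}\label{taylor}
Let $R:\R^n\to\R^l$ and $Q:\R^d\to\R^n$ satisfy $R(0)=0$, $DR(0)=0$, $Q(0)=0$, and let $T=DQ(0)$.
Suppose that, for some $\lambda\ge1$,
$$\|DR\|_{C^\beta}+\|DQ\|_{C^\beta}\le C_0,\qquad
\|DR\|_{C^{a-1}}+\|DQ\|_{C^{a-1}}\le C_0\lambda .$$
Then there is a polynomial $\Pi$ of degree less than $b$ such that
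$$|R(Q(z))-R(Tz)-\Pi(z)|\le C\lambda|z|^b\qquad(z\in\R^d),$$
where $C$ depends only on $C_0,a,\beta$ and the dimensions.
\end{lm}

\begin{pf}
Define $\ell\le1$ by $\ell^{1+\beta-a}=\lambda$, and set
$$F(x)=\ell^{-1-\beta}R(\ell x),\qquad e(z)=\ell^{-1-\beta}\big(Q(\ell z)-\ell Tz\big).$$
These maps and their differentials vanish at $0$. Their H\"older seminorms of orders $1+\beta$ and
$a$ are bounded by $C$. By interpolation, so are their derivatives of orders
$2,\dots,\lfloor a\rfloor$. We have
$$R(Q(\ell z))-R(\ell Tz)=\ell^{1+2\beta}H(z)e(z),\qquad
H(z)=\int_0^1DF\big(Tz+\theta\ell^\beta e(z)\big)\,d\theta .$$
On the unit ball, $H$ is bounded in $C^{a-1}$ with $H(0)=0$, and $e$ is bounded in $C^a$ with
$|e(z)|\le C|z|^2$. Let $\Pi_H,\Pi_e$ be their Taylor polynomials at $0$, of degrees less than $a-1$
and $a$. For $|z|\le1$,
$$|He-\Pi_H\Pi_e|\le|H-\Pi_H|\,|e|+|\Pi_H|\,|e-\Pi_e|\le C|z|^{a+1}.$$
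Let $\Pi_1$ be the part of $\Pi_H\Pi_e$ of degree less than $b$. Its coefficients are bounded, and
$|He-\Pi_1|\le C|z|^b$ for $|z|\le1$.

For $|z|\ge1$ we use $\ell^\beta|e(z)|\le C|z|$, which gives $|H(z)|\le C|z|^\beta$, together with
$|e(z)|\le C|z|^{1+\beta}$. Since $1+2\beta<b$, the inequality $|He-\Pi_1|\le C|z|^b$ holds on all of
$\R^d$. Returning to the original variable multiplies the constant by $\ell^{1+2\beta-b}=\lambda$.
\end{pf}

\subsection{A Liouville lemma}

We replace the missing comparison principle by a weighted energy estimate. Weighted estimates were
used for this purpose by Bernis \cite{Ber}, for differential equations of higher order.

\begin{lm}\label{liouville}
Let $\Theta$ be smooth, even and positive on $\R^d\setminus\{0\}$. Let $U,P\in L^\infty(\R^d)$ be
real, with $U$ continuous. Assume \eqref{limit2}, that $\|\chi(\tau\D)P\|_\infty\to0$ as
$\tau\to\infty$ through dyadic values, and that $PU\le-c|U|$ a.e.\ for some $c>0$. Then $U=0$.
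\end{lm}

\begin{pf}
With $\psi=\psi_0$, \eqref{limit2} gives $\|\psi_0(\tau\D)U\|_\infty\le C\tau^N$, so $U\in C^a$. With
$\psi=\psi_0/\Theta$ it gives
$$\psi_0(\tau\D)P=\mathcal K_\tau*U,\qquad \mathcal K_\tau(z)=\tau^{-N-d}\mathcal K(z/\tau),\qquad
\widehat{\mathcal K}=\psi_0/\Theta\ge0 .$$
By \eqref{LP} and the assumption on low frequencies, $P=\sum_\tau\mathcal K_\tau*U$ in the weak-$*$
sense, the sum being over all dyadic $\tau$.

For $R\ge1$ let $W(x)=(1+|x/R|^2)^{-n/4}$. This weight is in $L^2(\R^d)$ because $n>d$. Put
$$g_x(z)=1-\frac{W(x-z)}{W(x)},\qquad E_\tau(x)=\int\mathcal K_\tau(z)\,g_x(z)\,U(x-z)\,dz .$$
By Plancherel's theorem,
\begin{equation}\label{garding}
\int(\mathcal K_\tau*U)\,UW^2=\int\big(\mathcal K_\tau*(WU)\big)\,WU+\int E_\tau UW^2
\ge-\|E_\tau\|_\infty\int|U|W^2 .
\end{equation}
We have $g_x(0)=0$. For $l\ge1$, the bounds $|D^lW|\le C_lR^{-1}W$ and
$W(x-z)\le C(1+|z|)^{n/2}W(x)$ give $|D^lg_x(z)|\le C_lR^{-1}(1+|z|)^{n/2}$, uniformly in $x$. In
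particular $|g_x(z)|\le CR^{-1}(1+|z|)^{n/2+1}$, so
$$\|E_\tau\|_\infty\le CR^{-1}\tau^{n/2+1-N}\qquad(\tau\ge1).$$
Since $U\in C^a$ and $g_x$ is smooth and vanishes at $0$, the function $g_x(z)U(x-z)$ differs by at
most $CR^{-1}|z|^{a+1}$, for $|z|\le1$, from a polynomial of degree less than $a+1$ with coefficients
$O(R^{-1})$. The same bound holds for $|z|\ge1$ because $n/2<a$. The moments of $\mathcal K$ vanish,
so
$$\|E_\tau\|_\infty\le CR^{-1}\tau^{a+1-N}=CR^{-1}\tau^{1-\gamma}\qquad(\tau\le1).$$
Both bounds are summable. Summing \eqref{garding} over $\tau$, we find
$$c\int|U|W^2\le-\int PU\,W^2\le\frac CR\int|U|W^2 .$$
For large $R$ this forces $U=0$.
\end{pf}

\end{document}
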